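# A Sharp Threshold for Steering Nuclear Norm Rank Aggregation by the Choice of Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleich and Lim rank $n$ items by completing a partial skew-symmetric matrix of comparisons and averaging its rows. Their recovery theorem assumes random observations. We study the equality-constrained nuclear norm program when exact score differences are observed on an arbitrary set of pairs. Let $q$ be the observed share of the squared differences. For every minimizer, the regression slope of the computed scores on the true scores is at least $\max\{2q-1,-1/8\}$. Evenly spaced scores asymptotically attain this bound at every $q\ge 1/2$ and at $q=1/8$.

Our main result is a construction for evenly spaced scores and large $n$. Given any order of the items, it chooses pairs with $q$ within $\varepsilon$ of $1/2$ so that every minimizer returns that order, up to $\varepsilon n^2$ inversions. The comparison graph has a spectral gap of order $n$, and both least squares and rank minimization recover the true scores on it. No such construction exists for fixed $q>1/2$.

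**Keywords:** nuclear norm, rank aggregation, deterministic sampling, lower bounds

## 1. Introduction

Pairwise comparisons are often planned. A sports federation fixes its divisions, and a web site decides which products appear together. A ranking method should therefore be judged in part by how much power it gives to whoever selects the pairs. We ask this question about the method of Gleich and Lim [9].

Suppose item $i$ has true score $s_i$, and the scores are not all equal. The differences form the rank-2 skew-symmetric matrix $Y=se^T-es^T$. We observe its entries on a symmetric index set $\Omega$ and solve

$$\text{minimize } \|X\|_*\quad\text{subject to}\quad X=-X^T,\qquad X_{ij}=Y_{ij}\ \text{ for }(i,j)\in\Omega. \tag{1}$$

The items are then sorted by $\hat s=Xe/n$. Gleich and Lim prove that nuclear norm minimization recovers $Y$ from $O(n\log^2 n)$ random measurements when the scores are incoherent. They also point out that exact differences determine $s$, up to a shift, on any connected graph.

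How much of their theorem extends to connected graphs? Exact completion may be too much to ask, but a ranking needs only the order of the row sums. One might expect that order to be roughly right when the data are exact, the scores are evenly spaced, and the graph is dense and well connected. We show that it can be essentially anything, and we find the amount of data at which this stops.

**Our contributions**

- We bound the slope of $\hat s$ on $s$ from below by $\max\{2q-1,-1/8\}$, where $q$ is the observed share of $\|Y\|_F^2$. This needs exact data, but no randomness or incoherence (Theorem 2).
- For evenly spaced scores and large $n$, we show that a choice of pairs with $q$ near $1/2$ can impose any ranking, up to an arbitrarily small fraction of inversions (Theorem 7). The value $1/2$ cannot be raised (Corollary 3).
- We give examples that asymptotically attain $2q-1$ for each $q\ge1/2$, and $-1/8$ for $q=1/8$ (Theorem 8).

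These results concern the convex program (1), which is the kind of program covered by the recovery theorem of [9]. We make no claim about the fixed-rank solver used in that paper's experiments.

**Notation.** The vector $e$ has all entries 1, and $\imath=\sqrt{-1}$. For complex vectors, $\langle a,b\rangle=\sum_l a_l\overline{b_l}$ and $|a|^2=\langle a,a\rangle$. For real $\lambda$ we often use

$$|a-\imath\lambda b|^2=|a|^2+\lambda^2|b|^2-2\lambda\operatorname{Im}\langle a,b\rangle. \tag{2}$$

Real matrices carry the trace inner product. We write $\tilde s$ for $s$ with its mean subtracted.

Section 2 defines the quantities we measure. Section 3 proves the guarantee and analyzes the pieces used in our constructions. Section 4 discusses earlier work. The main construction is in Section 5, and the extremal examples are in Section 6.

## 2. Pairwise Comparison Schedules

A *schedule* is the graph of compared pairs. A *league* is a set of items in which every pair is compared. The *coverage* of a schedule and the *slope* of a completion $X$ are

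$$q=\frac{\sum_{(i,j)\in\Omega}Y_{ij}^2}{\|Y\|_F^2},\qquad \gamma=\frac{\hat s^T\tilde s}{\|\tilde s\|^2}=\frac{\langle X,Y\rangle}{\|Y\|_F^2}.$$

The last equality follows from $\langle X,Y\rangle=2n\,\hat s^T\tilde s$ and $\|Y\|_F^2=2n\|\tilde s\|^2$.

Under uniform random sampling, the expected coverage is the fraction of pairs observed. Exact recovery gives $\gamma=1$. A negative slope means that the output is negatively correlated with the truth. We call the scores *evenly spaced* if $s_i=i/n$. Such scores have bounded coherence in the sense of [9].

## 3. Completing a Schedule with the Nuclear Norm

We begin with a skew-symmetric version of the standard factorization formula for the nuclear norm [15].

**Lemma 1.** *For a real skew-symmetric matrix $X$, the norm $\|X\|_*$ is the minimum of $\sum_i|b_i|^2$ over complex vectors $b_1,\dots,b_n$ with $X_{ij}=\operatorname{Im}\langle b_i,b_j\rangle$.*

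*Proof.* For $a=u+\imath v\in\mathbb C^n$, put $[a]=\operatorname{Im}(aa^*)=vu^T-uv^T$. Then $\|[a]\|_*\le2\|u\|\|v\|\le|a|^2$. If the $a_l$ are the columns of the matrix with rows $b_i$, then $X=\sum_l[a_l]$. Hence $\|X\|_*\le\sum_i|b_i|^2$.

Conversely, the real canonical form gives $X=\sum_l\lambda_l(v_lu_l^T-u_lv_l^T)$ with orthonormal vectors and $\lambda_l>0$. Each $\lambda_l$ occurs twice as a singular value [9, Lemma 1]. Taking $a_l=\sqrt{\lambda_l}(u_l+\imath v_l)$ gives equality. ∎

This yields a guarantee that holds on every schedule.

**Theorem 2.** *For every nonconstant $s$, every schedule, and every minimizer of (1),*

$$\|\hat s\|\le\|\tilde s\|\qquad\text{and}\qquad\gamma\ge\max\{2q-1,\,-1/8\}.$$

*Proof.* Let $N=\|Y\|_*=2\sqrt n\|\tilde s\|$, so that $\|Y\|_F^2=N^2/2$. Since $Y$ is feasible, $\|X\|_*=\kappa N$ with $0\le\kappa\le1$. The singular values of $X$ come in pairs, so $\|X\|_2\le N/2$ and $\|X\|_F\le\|Y\|_F$. The first inequality gives $\|\hat s\|\le\|\tilde s\|$.

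As $X=Y$ on $\Omega$, the second shows that the part of $X$ outside $\Omega$ has squared norm at most $(1-q)\|Y\|_F^2$. Cauchy–Schwarz then gives $\gamma\ge q-(1-q)$.

For the other bound, optimality supplies a subgradient of the nuclear norm at $X$ that is orthogonal to all skew-symmetric matrices vanishing on $\Omega$. Its skew-symmetric part $Z$ is supported on $\Omega$ and satisfies

$$\|Z\|_2\le1,\qquad\langle Z,Y\rangle=\langle Z,X\rangle=\kappa N.$$

The matrix $H=\imath Z$ is a Hermitian contraction, and $\langle Z,[a]\rangle=a^*Ha$. By the proof of Lemma 1, we can write $X=\sum_l[a_l]$ with $\sum_l|a_l|^2=\kappa N$, and $Y=[z]$ with $|z|^2=N$. Then $\sum_l a_l^*Ha_l=\sum_l|a_l|^2$. This forces $Ha_l=a_l$, and so $H\bar a_l=-\bar a_l$.

Since $z^*Hz=\kappa N$, the projection of $z$ onto the $(-1)$-eigenspace of $H$ has squared norm at most $(1-\kappa)N/2$. Therefore

$$\langle X,Y\rangle=\frac12\sum_l\left(|a_l^*z|^2-|a_l^Tz|^2\right)\ge-\frac{\kappa(1-\kappa)N^2}{4}.$$

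Thus $\gamma\ge-\kappa(1-\kappa)/2\ge-1/8$. ∎

**Corollary 3.** *Let the scores be evenly spaced and let $q>1/2$. Any order obtained by sorting $\hat s$ has Spearman correlation at least $-2\sqrt{q(1-q)}>-1$ with the true order.*

*Proof.* Let $r$ be the rearrangement of $\tilde s$ in the output order. The Spearman correlation is the cosine of the angle between $r$ and $\tilde s$. Chebyshev's sum inequality gives $r^T\hat s\ge0$. By Theorem 2, $\hat s\ne0$ and its angle with $\tilde s$ is at most $\arccos(2q-1)$. So the angle between $r$ and $\tilde s$ is at most $\pi/2+\arccos(2q-1)$. ∎

### 3.1 Leagues and paths

Give the items of a league positive weights $w_i$ with sum $W$. Let $\mu$ and $\sigma>0$ be the weighted mean and standard deviation of their scores. Define

$$x_i=(s_i-\mu)/\sigma,\qquad z_i=\sqrt\sigma\,(1+\imath x_i).$$

Then $\operatorname{Im}(z_i\bar z_j)=s_i-s_j$ and $\sum w_i|z_i|^2=2W\sigma$. Every other representation costs this amount plus a sum of squares.

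**Lemma 4.** *Suppose $\operatorname{Im}\langle b_i,b_j\rangle=s_i-s_j$ throughout a league. Put*

$$\alpha=\frac1W\sum w_ib_i,\qquad\beta=\frac1W\sum w_ix_ib_i,\qquad r_i=b_i-\alpha-x_i\beta.$$

*Then*

$$\sum w_i|b_i|^2=2W\sigma+W|\beta-\imath\alpha|^2+\sum w_i|r_i|^2.$$

*Proof.* By orthogonality, the left side is $W|\alpha|^2+W|\beta|^2+\sum w_i|r_i|^2$. The data give $\operatorname{Im}\langle\beta,\alpha\rangle=W^{-2}\sum_{i,j}w_iw_jx_i(s_i-s_j)=\sigma$. Now apply (2). ∎

We can now solve (1) exactly for two leagues joined by two comparisons.

**Lemma 5.** *Partition the items into leagues $A$ and $B$, each with unit weights and nonconstant scores. Add two comparisons $(i,j)\in A\times B$ whose two values of $z_i\bar z_j$ are linearly independent over $\mathbb R$. Let $t\in\mathbb C$ solve $\operatorname{Im}(tz_i\bar z_j)=s_i-s_j$ for both. If $|t|\le1$, then (1) has a unique minimizer, and*

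$$\gamma=\frac{\nu_A^2\sigma_A^2+\nu_B^2\sigma_B^2+\nu_A\nu_B\sqrt{\sigma_A\sigma_B}\,\operatorname{Im}\big(t(\Delta+\imath(\sigma_A+\sigma_B))\big)}{\|\tilde s\|^2/n}. \tag{3}$$

*Here $\nu_A=|A|/n$, $\nu_B=|B|/n$ and $\Delta=\mu_A-\mu_B$.*

*Proof.* By Lemma 4, a feasible representation costs at least $2|A|\sigma_A+2|B|\sigma_B$. Equality holds exactly when $b_i=z_iu_A$ on $A$ and $b_j=z_ju_B$ on $B$, for unit vectors $u_A,u_B$. The two extra comparisons then require $\langle u_A,u_B\rangle=t$, which is possible because $|t|\le1$.

By Lemma 1, the unique minimizer has $X_{ij}=\operatorname{Im}(tz_i\bar z_j)$ on $A\times B$. There $Y_{ij}=\Delta+\sigma_Ax_i-\sigma_Bx_j$. The average of $z_i\bar z_jY_{ij}$ is thus $\sqrt{\sigma_A\sigma_B}(\Delta+\imath(\sigma_A+\sigma_B))$, which gives (3). ∎

The last piece is a path whose two ends have equal scores, but whose cheapest representation gives them opposite vectors.

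**Lemma 6.** *Let $p_0\in\mathbb C$ and $\rho=|p_0|^2>0$. Give items $0,\dots,4$ the scores $s_0+\rho\,(0,\ 0.2,\ 0.3,\ 0.6,\ 0)$, and put*

$$(p_0,\dots,p_4)=p_0\,(1,\ \imath/5,\ -1/2,\ -3\imath/5,\ -1).$$

*Then $\operatorname{Im}(p_l\bar p_{l-1})=s_l-s_{l-1}$ for $l=1,\dots,4$. If vectors $b_l$ satisfy the same four equations, then*

$$0.02|b_0|^2+|b_1|^2+|b_2|^2+|b_3|^2+0.13|b_4|^2=0.8\rho+\rho\sum_{l=1}^4\omega_l\left|\frac{b_l}{p_l}-\frac{b_{l-1}}{p_{l-1}}\right|^2,$$

*where $\omega=(0.02,\ 0.02,\ 0.23,\ 0.13)$.*

*Proof.* Direct multiplication gives $p_l\bar p_{l-1}=\imath(s_l-s_{l-1})$. With $u_l=b_l/p_l$, the equations therefore become $\operatorname{Re}\langle u_l,u_{l-1}\rangle=1$. Hence

$$\sum_l\omega_l|u_l-u_{l-1}|^2=0.02|u_0|^2+0.04|u_1|^2+0.25|u_2|^2+0.36|u_3|^2+0.13|u_4|^2-0.8.$$

Multiply by $\rho$. ∎

## 4. Other Approaches

For random entries, the sample bound behind [9] has been improved by Ding and Chen [8], and recently to the optimal order by Hariri [10] and Yan et al. [17]. D'Aspremont, Cucuringu and Tyagi [7] analyze spectral ranking from randomly sampled score differences. None of these results applies to a chosen schedule.

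Deterministic guarantees for exact completion require conditions such as a large spectral gap with strong incoherence [1], or a good relative condition number [12]. Chatterjee [3] characterizes the dense patterns that allow stable approximate completion of all bounded low-rank matrices. One of his failing patterns has two observed diagonal blocks, and our constructions start from that pattern. Cosse and Demanet [6] discuss the failure of the nuclear norm on uniquely completable rank-one matrices, and repair it with a stronger relaxation. These works address whether completion succeeds. We describe what the minimizers do when it fails.

The closest ranking result we know is due to Tran [16]. For any two of three standard methods, she realizes any two prescribed rankings of at least four items. Her argument first makes one method tie all the items and then perturbs the data, and we follow that outline. Her examples need inconsistent comparisons, just as McKelvey's agenda control theorem [14] needs majority cycles. Here the comparisons are fixed and perfectly consistent, and only the choice of pairs varies. Least squares [11, 13] is exact on all our schedules.

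The use of the Hermitian matrix $\imath Z$ follows [9], and dual certificates for completion go back to Candès and Recht [2]. Adding up local sums of squares, as we do next, is in the spirit of Connelly's stress energies [4] and of gluing arguments in rigidity theory [5].

## 5. Controllability

**Theorem 7.** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $s_i=i/n$, and let $f\in[0,1]^n$ be arbitrary. Then there are a schedule and a number $\lambda\ge c$ such that:*

*(a) All but $\varepsilon n$ items have at least $(1/2-\varepsilon)n$ opponents, and $|q-1/2|\le\varepsilon$. The second smallest Laplacian eigenvalue is at least $cn$. The only skew-symmetric completion of rank at most 2 is $Y$.*

*(b) Every minimizer of (1) satisfies $|\hat s_i/\lambda-f_i|\le\varepsilon$ for all but $\varepsilon n$ items.*

*Part (b) remains true if the data come from any skew-symmetric $\hat Y$ with $\|\hat Y-Y\|_*\le cn$.*

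To impose an order, let $nf_i$ be the desired position of item $i$, counted from the bottom. A pair can be inverted or tied only if it contains an exceptional item or its targets differ by at most $2\varepsilon$. There are at most $3\varepsilon n^2$ such pairs. By Corollary 3, the reverse order cannot be approximated in this way when $q$ stays above $1/2$ by a fixed amount. So $1/2$ is the exact threshold.

The last sentence of the theorem also covers independent uniform scores, with probability tending to one. After sorting, such scores differ from $i/n$ by $o(1)$ uniformly in $i$.

The proof occupies the rest of this section. Its plan is:

> Two nearly identical leagues
> ⇓ (paths from Lemma 6)
> Opposite representations, so the row sums cancel
> ⇓ (comparisons with a small set of probes)
> Row sums proportional to the target.

It suffices to prove the theorem with an absolute multiple of $\varepsilon$ in the conclusions. We may assume that $1/\varepsilon$ is a large integer. We will choose $\theta\in(0,1]$ in terms of $\varepsilon$, then a small $\delta$ with $1/\delta$ an integer, and finally $n_0$ and $c\le\delta^3$. Constants in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$.

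### 5.1 The schedule

Round each $f_i$ to a multiple of $\varepsilon$. Cut $(0,1]$ into half-open bins of width $\delta^3$. Each item will receive a role and a rounded score $s_i^\circ$.

**Top items.** Let $P$ be the set of items with $s_i>1-\delta^2$. Put $s_i^\circ=1$ on $P$.

**Leagues.** In every other bin, place $\lceil\varepsilon\delta^3n\rceil$ items in reserve. Pair the remaining items into *twins* with equal $f$, and add the at most $1+1/\varepsilon$ unpaired items to the reserve. Put one twin of each pair in $A$ and the other in $B$. Their rounded score is the right endpoint of their bin. Make $A$ and $B$ leagues.

In each bin with right endpoint in $[0.45,0.55]$, mark $\lfloor\varepsilon\delta^3n/100\rfloor$ pairs of twins as *anchors*. Give anchors weight $0.85$ and other league items weight 1. Define $W,\mu,\sigma,x_i,z_i$ as in Section 3.1, using $s^\circ$. They are the same for both leagues. For small $\varepsilon$ and $\delta$ we have $|\mu-1/2|\le0.01$ and $0.28\le\sigma\le0.30$.

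**Paths.** Each anchor $a$, in either league, starts a path that runs through three *relays* to its twin. The relays have rounded scores

$$s_a^\circ+\ell|z_a|^2,\qquad\ell=0.2,\ 0.3,\ 0.6.$$

They are distinct items from the reserves of the bins containing these values.

There are enough such items. On $[0.45,0.55]$, the map $x\mapsto x+\ell(\sigma+(x-\mu)^2/\sigma)$ has derivative above $1/2$ and values below $0.75$. So for each $\ell$, a bin serves at most two bins of anchors. It loses at most $12\varepsilon\delta^3n/100$ items in all.

Group the paths by the bin and league of their starting anchor. Within a group, compare every item at one position of a path with every item at the next position.

**Probes.** The unused reserve items form the set $C$ of *probes*. Each bin below $P$ contains between $\varepsilon\delta^3n/2$ and $2\varepsilon\delta^3n$ of them. For $k\in C$, let $s_k^\circ$ be the right endpoint of its bin, and put $\kappa_k=1-s_k^\circ$. Compare every probe with every item of $P$.

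**Steering.** Define $g_i=f_i$ on $A$, with three exceptions.

1. Put $g_i=0$ on anchors and wherever $s_i^\circ\notin[\varepsilon,1-\varepsilon]$.
2. Put $g_i=1$ wherever $s_i^\circ\in[0.2,0.2+\varepsilon]$.
3. Make $g$ constant on each of the score windows $[0.3,0.3+\varepsilon]$ and $[0.7,0.7+\varepsilon]$, choosing the two constants so that

$$\sum_Ag_i=\sum_Ag_is_i^\circ=0. \tag{4}$$

Each window contains at least $\varepsilon n/4$ items of $A$, and the mean scores of the last two differ by at least $0.3$. So the constants exist and are $O(1)$. Also, $g$ takes $O(1)$ distinct values, and $\sum_Ag_i^2\asymp n$. Copy $g$ to the twins in $B$.

Put $y_i=\theta\delta g_i$ on $A\cup B$, and let $L$ be the set of league items with $g_i\ne0$. For $i\in L$, let $C(i)$ be the set of probes in the bin containing

$$t_i=\frac{s_i^\circ-y_i}{1-y_i}.$$

Compare $i$ with all of $C(i)$. This completes the schedule.

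For small $\delta$ we have $t_i\in[\varepsilon/2,1-\varepsilon/2]$. Since $s_i^\circ-t_i=y_i(1-t_i)$,

$$s_i^\circ-s_k^\circ=y_i\kappa_k+O(\delta^3)\quad\text{and}\quad\kappa_k\ge\varepsilon/4\qquad(k\in C(i)). \tag{5}$$

For each value of $g$, the point $t_i$ is an affine function of $s_i^\circ$ with slope above $1/2$. Consequently,

$$\text{each bin of probes serves }O(\delta^3n)\text{ items of }L. \tag{6}$$

*Proof of (a).* At most $2\varepsilon n$ items lie outside the leagues. The leagues share every bin equally, and no item of $A$ is compared with an item of $B$. This gives the claims about degrees and coverage, with an absolute multiple of $\varepsilon$.

For the eigenvalue, consider the following subgraphs: the two leagues, the complete bipartite graphs along the groups of paths, $P\times C$, and one steering block. For that block, take the items of $A$ in one bin of the window $[0.2,0.2+\varepsilon]$, together with their common probe set.

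The number of these subgraphs is bounded independently of $n$. They cover all items and are connected through overlaps of size at least $c_1n$, for some $c_1=c_1(\varepsilon,\delta)>0$. Each is complete or complete bipartite with sides of size at least $c_1n$, and so has Laplacian gap at least $c_1n$.

Suppose a vector has Laplacian quadratic form $\mathcal E$. On each subgraph, its sum of squared deviations from the subgraph mean is at most $\mathcal E/(c_1n)$. The means of overlapping subgraphs therefore differ by at most $2\sqrt{\mathcal E}/(c_1n)$. Chaining these bounds shows that its total squared deviation is at most $\mathcal E/(cn)$ for a suitable $c$.

Finally, a skew-symmetric matrix of rank at most 2 has entries $\det(v_i,v_j)$ with $v_i\in\mathbb R^2$. For a completion, a change of basis with determinant 1 makes $v_i=(s_i,1)$ for two items of $A$. Since the true scores are distinct, any item compared with two items of this form has this form too. The property spreads through the subgraphs above to all items. ∎

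### 5.2 An upper bound

Let $Y^\circ$ be the difference matrix of $s^\circ$. Rounding moves a score by at most $\delta^3$ outside $P$, and by at most $\delta^2$ on $P$. Since $|P|\asymp\delta^2n$, we have $\|s-s^\circ\|=O(\delta^3\sqrt n)$. Therefore

$$\|Y^\circ-\hat Y\|_*\le2\sqrt n\,\|s-s^\circ\|+cn=O(\delta^3n). \tag{7}$$

Put $y_j=1$ on $P$, and define $K$ and $\tau>0$ by

$$K=\sum_C\kappa_k^2,\qquad\tau^4K=\sum_{L\cup P}y_i^2.$$

Then $K\asymp n$ and $\tau^2\asymp\delta$, uniformly in $\theta\le1$. Assign to each item a vector $(p_i,h_i)\in\mathbb C^2$ as follows.

| | $A$ | $B$ | relays | $P$ | $C$ |
|---|---|---|---|---|---|
| $p_i$ | $z_i$ | $-z_i$ | as in Lemma 6 | $0$ | $0$ |
| $h_i$ | $\imath y_i/\tau$ | $\imath y_i/\tau$ | $0$ | $\imath/\tau$ | $\tau\kappa_i$ |

The paths starting at twin anchors carry opposite values of $p$, so $\sum_ip_i=0$. Also $|h|^2=2\tau^2K$.

These vectors reproduce $Y^\circ$ on every comparison except the steering comparisons. By (5) and (6), the error at one bin of probes is a block with equal columns, dimensions $O(\delta^3n)$, and entries $O(\delta^3)$. Its nuclear norm is $O(\delta^6n)$. There are at most $\delta^{-3}$ such blocks. Correcting them and their transposes gives a completion of $Y^\circ$ with nuclear norm at most $|p|^2+2\tau^2K+O(\delta^3n)$.

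Now let $\hat X$ be any minimizer for the data $\hat Y$, and put $X=\hat X+Y^\circ-\hat Y$. Then $X$ agrees with $Y^\circ$ on the schedule. Changing the data matrix changes the optimal value by at most the nuclear norm of the change. So by (7) and Lemma 1, $X_{ij}=\operatorname{Im}\langle b_i,b_j\rangle$ for vectors satisfying

$$\sum_i|b_i|^2\le|p|^2+2\tau^2K+O(\delta^3n). \tag{8}$$

### 5.3 A matching lower bound

Apply Lemma 4 to both leagues and Lemma 6 to every path. An anchor starts one path and ends another, so its weights add to $0.85+0.02+0.13=1$. The constant in each identity is its value at $b=p$. Hence

$$\sum_{i\notin P\cup C}|b_i|^2=|p|^2+D+\sum_L|r_i|^2, \tag{9}$$

where

$$D=W|\beta_A-\imath\alpha_A|^2+W|\beta_B-\imath\alpha_B|^2+\sum_{(A\cup B)\setminus L}w_i|r_i|^2+\sum_{\text{paths}}\rho\sum_{l=1}^4\omega_l\left|\frac{b_l}{p_l}-\frac{b_{l-1}}{p_{l-1}}\right|^2.$$

Put $\alpha_+=\alpha_A+\alpha_B$ and $\beta_+=\beta_A+\beta_B$. For twin anchors $a,a'$,

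$$b_a+b_{a'}=(1+\imath x_a)\alpha_++x_a(\beta_+-\imath\alpha_+)+r_a+r_{a'}.$$

Since $p_{a'}=-p_a$, the quantity $|b_a+b_{a'}|^2$ is at most a constant times the sum of squares of the path from $a$. Summing over the $\asymp n$ anchors gives

$$n\left(|\alpha_+|^2+|\beta_+|^2\right)=O(D). \tag{10}$$

Next we treat the probes. Define

$$v=\frac1{\tau K}\sum_C\kappa_kb_k,\qquad d_k=b_k-\tau\kappa_kv,\qquad E=\sum_C|d_k|^2.$$

Since $\sum_C\kappa_kd_k=0$,

$$\sum_C|b_k|^2=\tau^2K|v|^2+E. \tag{11}$$

For $i\in L$, let $\eta_i$ be the average of $d_k/\kappa_k$ over $C(i)$. By (5), (6) and Jensen's inequality,

$$\sum_L|\eta_i|^2=O(E). \tag{12}$$

For $j\in P$, put $\eta_j=-|P|^{-1}\sum_Ly_i^2\eta_i$ and $r_j=b_j$. This choice makes $\sum_{L\cup P}y_i^2\eta_i=0$. On $L\cup P$, write $m_i=\tau v+\eta_i$.

For $i\in L$, the vector $m_i$ is the average of $b_k/\kappa_k$ over $C(i)$. So (5) gives $\operatorname{Im}\langle b_i,m_i\rangle=y_i+O(\delta^3)$. For $j\in P$, the comparisons $\operatorname{Im}\langle b_j,b_k\rangle=\kappa_k$ give

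$$\operatorname{Im}\langle b_j,\tau v\rangle=1,\qquad\operatorname{Im}\langle b_j,d_k\rangle=0. \tag{13}$$

Because $\eta_j$ is a real combination of the $d_k$, it follows that $\operatorname{Im}\langle b_j,m_j\rangle=1=y_j$.

We now use (2) to expand

$$F=\sum_{L\cup P}\left|r_i-\imath\tau^{-2}y_im_i\right|^2.$$

The terms quadratic in $m_i$ are

$$\tau^{-4}\sum_{L\cup P}y_i^2|m_i|^2=\tau^2K|v|^2+R_1,\qquad R_1=\tau^{-4}\sum_{L\cup P}y_i^2|\eta_i|^2.$$

For the cross terms, substitute $r_i=b_i-\alpha-x_i\beta$ in each league. Twins have the same $x_i$, $y_i$ and $m_i$. Also $\sum_Ay_i=\sum_Ay_ix_i=0$ by (4). Thus

$$2\tau^{-2}\sum_{L\cup P}y_i\operatorname{Im}\langle r_i,m_i\rangle=2\tau^2K-R_2+O(\delta^3n),$$

where

$$R_2=2\tau^{-2}\sum_{L\cap A}y_i\operatorname{Im}\langle\alpha_++x_i\beta_+,\eta_i\rangle.$$

Combining this expansion with (9) and (11) yields

$$\sum_i|b_i|^2=|p|^2+2\tau^2K+D+E+F-R_1-R_2+O(\delta^3n). \tag{14}$$

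On $L$ we have $\tau^{-2}|y_i|=O(\theta)$. By (12), the part of $R_1$ coming from $L$ is $O(\theta^2E)$. By Cauchy–Schwarz, the part coming from $P$ is at most $|P|^{-1}\sum_Ly_i^2=O(1)$ times the part from $L$. By (10) and (12), $|R_2|=O(\theta\sqrt{DE})$.

These constants depend only on $\varepsilon$. We can therefore fix $\theta=\theta(\varepsilon)$ so that $R_1+|R_2|\le(D+E)/2$. Comparing (14) with (8) gives

$$D+E+F+R_1=O(\delta^3n). \tag{15}$$

### 5.4 The scores

*Proof of (b).* Put $u=\alpha_A/\sqrt\sigma$. We claim that

$$b_i=p_iu+h_iv+\xi_i,\qquad\sum_i|\xi_i|^2=O(\delta^3n). \tag{16}$$

On $A$ we have $\xi_i=x_i(\beta_A-\imath\alpha_A)+(r_i-h_iv)$. On $B$ the corresponding formula has the extra term $(1+\imath x_i)\alpha_+$, which (10) controls. For league items outside $L$ we have $h_i=0$, and $D$ controls $r_i$. On $L\cup P$,

$$r_i-h_iv=(r_i-\imath\tau^{-2}y_im_i)+\imath\tau^{-2}y_i\eta_i,$$

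and the two terms are controlled by $F$ and $R_1$. On $C$ we have $\xi_k=d_k$. On a path, all $|p_l|$ are of order 1, so the path squares in $D$ carry the estimate from the starting anchor to the relays. Thus (15) proves (16).

We next show that $v$ is nearly a unit vector and nearly orthogonal to $u$. By (13),

$$1=|v|^2+\tau\operatorname{Im}\langle\xi_j,v\rangle\qquad(j\in P).$$

The average of $|\xi_j|$ over $P$ is $O(\delta^{1/2})$, and $\tau=O(\delta^{1/2})$. Hence $|v|^2=1+O(\delta)$. Also $|u|=O(1)$, because $W|\alpha_A|^2\le\sum_i|b_i|^2=O(n)$.

Let $\varphi=n^{-1}\sum_Ag_ib_i$. By (4) and (16),

$$\varphi=\imath\chi v+O(\delta^{3/2}),\qquad\chi=\frac{\theta\delta}{\tau n}\sum_Ag_i^2\asymp\delta^{1/2}.$$

The league comparisons and (4) give $\operatorname{Im}\langle\varphi,b_j\rangle=0$ for all $j\in A$. So $\operatorname{Im}\langle\varphi,\alpha_A\rangle=\operatorname{Im}\langle\varphi,\beta_A\rangle=0$. Since $\beta_A=\imath\alpha_A+O(\delta^{3/2})$, we get $|\langle\varphi,\alpha_A\rangle|=O(\delta^2)$. It follows that $\chi|\langle v,u\rangle|=O(\delta^{3/2})$, and so

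$$|\langle u,v\rangle|=O(\delta).$$

Finally, put $\kappa_*=n^{-1}\sum_C\kappa_k\asymp1$ and average (16). We have $\sum_ip_i=0$, $\sum_{A\cup B}y_i=0$ and $|P|/(\tau n)=O(\delta^{3/2})$. Therefore

$$\frac1n\sum_jb_j=\tau\kappa_*v+O(\delta^{3/2}).$$

For $i\in A\cup B$, this gives

$$\frac{(Xe)_i}{n}=\operatorname{Im}\Big\langle b_i,\frac1n\sum_jb_j\Big\rangle=\kappa_*y_i+O\big(\delta^{3/2}+\delta^{1/2}|\xi_i|\big).$$

By (7), the output $\hat s=\hat Xe/n$ is within $O(\delta^3\sqrt n)$ of $Xe/n$ in Euclidean norm. With $\lambda=\theta\delta\kappa_*\asymp\delta$, we conclude that

$$\sum_{A\cup B}\left(\hat s_i/\lambda-g_i\right)^2=O(\delta n).$$

Choose $\delta$ so that the right side is at most $\varepsilon^3n$. Then at most $\varepsilon n$ league items have $|\hat s_i/\lambda-g_i|>\varepsilon$. Apart from an absolute multiple of $\varepsilon n$ items, every item is in a league and has $g_i$ within $\varepsilon$ of its original target. Decreasing $c$ if necessary gives $\lambda\ge c$. ∎

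## 6. Extremal Examples

It remains to show that neither term in Theorem 2 can be improved. The complete schedule handles $q=1$. For the other cases, two leagues suffice.

**Theorem 8.** *Let the scores be evenly spaced. Let $(q_0,\gamma_0)$ be either $(q_0,2q_0-1)$ with $1/2\le q_0<1$, or $(1/8,-1/8)$. For every $\varepsilon>0$ and all large $n$, there is a connected schedule on which (1) has a unique minimizer, with $|q-q_0|\le\varepsilon$ and $|\gamma-\gamma_0|\le\varepsilon$.*

*Proof.* We apply Lemma 5 to leagues whose proportions and moments converge, and whose scores become dense in intervals. Let $x$ and $y$ be standardized scores in $A$ and $B$, and put $\zeta=1+xy+\imath(x-y)$. In the limit, a comparison between them is consistent with $t$ when

$$\sqrt{\sigma_A\sigma_B}\,\operatorname{Im}(t\zeta)=\Delta+\sigma_Ax-\sigma_By. \tag{17}$$

Suppose $|t|<1$, and (17) has two solutions inside the score ranges whose values of $\zeta$ are independent over $\mathbb R$. Join the leagues at the items nearest to these solutions. The parameter in Lemma 5 then converges to $t$, so the lemma applies for large $n$. The slope is given by (3), and

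$$q=\frac{\nu_A^2\sigma_A^2+\nu_B^2\sigma_B^2}{\|\tilde s\|^2/n}+o(1).$$

*Interleaved leagues.* Choose $\nu\in[1/2,1)$ with $\nu^2+(1-\nu)^2=q_0$, and fix a small $\eta>0$. Let $A$ contain all items with score above $1-\eta$ and an evenly spread share $\nu$ of the others. Then $\Delta>0$.

Take $t=-\ell$ with $0<\ell<1$. Equation (17) is a line $y=kx+y_0$ with $k>0$ and $0<y_0=O(\eta)$. Its points near $x=0$ lie inside the score ranges. Along the line, $\operatorname{Re}\zeta$ has degree 2, while $\operatorname{Im}\zeta$ is a nonzero polynomial of degree at most 1. Their ratio is not constant, so two suitable solutions exist.

As $\eta\to0$ and $\ell\to1$, we get $q\to q_0$. By (3),

$$\gamma\to q_0-2\nu(1-\nu)=2q_0-1.$$

*Upper and lower divisions.* Let $A$ be the better half of the items and $B$ the worse half. In the limit, $\sigma_A=\sigma_B$ is half the overall standard deviation, $\Delta=2\sqrt3\,\sigma_A$, and $q=1/8$.

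Take $t=\ell\exp(-2\pi\imath/3)$. Formula (3) gives $\gamma\to1/8-\ell/4$. At $\ell=1$, equation (17) reads

$$\operatorname{Re}\zeta+\sqrt3\operatorname{Im}\zeta=-4,\qquad\text{that is,}\qquad(\sqrt3-x)(\sqrt3+y)=8.$$

Both factors range over $(0,2\sqrt3)$. The factor pairs $(3,\,8/3)$ and $(5/2,\,16/5)$ have different sums, so they give different values of $\zeta$. These values lie on a line that misses the origin, so they are independent. The equation has nonzero derivative in $x$ at both points. By the implicit function theorem, both solutions persist for $\ell<1$ close to 1. Letting $\ell\to1$ gives $\gamma\to-1/8$. ∎

## 7. Conclusion

The recovery theorem of Gleich and Lim does not extend to all dense, well-connected schedules, even as a statement about approximate order. With exact data and evenly spaced scores, a schedule covering about half of the squared differences can impose nearly any ranking. The fault lies in the convex relaxation, since rank minimization and least squares are both exact on that schedule. Above one half, the slope is at least $2q-1$ for every score vector, and this bound is sharp.

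Three questions remain. Theorem 7 leaves a small fraction of the items uncontrolled, and we do not know which permutations can be imposed exactly. Its output scale $\lambda$ does not shrink with $n$, but we have not optimized its dependence on $\varepsilon$. Finally, $-1/8$ is the worst slope overall, but we have not found the worst slope at each coverage below $1/2$.
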